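# Codetrees versus Codewords in Lossless Source Coding with in-Block Memory and Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with in-block memory and a side information "vending machine", the decoder may adapt its actions to earlier measurements of the same block. Simeone characterized the optimal rate as a minimum over codetrees. This work bounds the advantage of codetrees over non-adaptive action codewords in lossless coding, when each action selects one of $M$ sensors and the measurements are independent given the source block.

Let $S_T$ and $S_W$ be the numbers of bits per block saved with codetrees and with codewords, and let $\lambda=\log_2(1+M/S_W)$. For noiseless sensors and monotone costs, $S_T/S_W\le\lambda+2.45$. For noisy sensors with a fixed output alphabet, $S_T/S_W\le(1+o(1))\lambda$ as $\lambda\to\infty$, provided that measurements can be repeated without limit at fixed prices. Neither bound involves the memory length or the source alphabet. An example with source-dependent costs has ratio exactly $\lambda$, and with unit costs it is within a factor $O(\log\lambda)$. Without repetitions, noise can make the ratio polynomial in $M$. With $L$ measurements per block one then has $S_T=O\big(S_W+\sqrt{S_WL\log(M+1)}\big)$, and this order is attained.

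## I. Introduction and System Model

An encoder describes a source to a decoder that can also buy measurements of it. Permuter and Weissman [2] solved this problem when the decoder's actions depend only on the message. For memoryless models, adapting the actions to past measurements does not help [1, Remark 5], [4]. Following Kramer's channel model [3], Simeone [1] allowed in-block memory (iBM) of length $L$. The optimal decoder then follows a *codetree* within each block, and the number of codetrees is doubly exponential in $L$.

A simpler scheme treats each block as one symbol in [2], so that the message fixes a *codeword* of $L$ actions in advance. In this work we ask how far the rate of [1] can fall below the rate of this scheme.

Since the encoder knows the source, it can name some of the sensors that a codetree would have visited. Naming them uses rate, and also reveals what other measurements would have shown. For noiseless sensors, we show that a suitable selection loses only a logarithmic factor of the saving. Noise adds two difficulties: the encoder does not know the decoder's path, and a measurement may carry much less information than the name of its sensor. Our main result is that the logarithmic law survives, with the same leading constant, if measurements can be repeated at fixed prices and the output alphabet is fixed. It fails if they cannot be repeated.

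The closest earlier results that we know of are combinatorial. The Sauer–Shelah lemma [5], [6] implies that the Littlestone dimension [7] of a class of binary functions on $M$ points is at most $O(\log M)$ times its VC dimension. Block et al. [8] give a version for real-valued classes. Our Lemma 1 is an entropic analogue of the counting of shattered sets by Pajor [9] and by Mendelson and Vershynin [10].

For noisy sensors we borrow separating trees from [10], the use of an exponent and of doubly exponential tails from Rudelson and Vershynin [11, Sec. 3], and the idea of covering along a path from [12]. The uniform covering bound in [11, (1.4)] depends on the resolution and has an extra factor $\log^\epsilon$. Here we need a bound on mutual information that holds for every source and budget, has no dependence on the resolution, and has leading constant one.

*Notation*: Logarithms are in base 2, $[n]=\{1,\dots,n\}$, $y^t=(y_1,\dots,y_t)$, and $h$ is the binary entropy function. All alphabets are finite.

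### A. System Model

We use the following instance of the model of [1]. Rates, distortions and costs are measured *per block*.

- The **source** consists of i.i.d. blocks $X\in\mathcal X$ with a distribution $P$ of full support.
- The **actions** $A_1,\dots,A_L$ of a block lie in $\{0\}\cup[M]$. Action $a\in[M]$ measures sensor $a$, and action $0$ is idle.
- The **side information** $Y_t\in\mathcal Y$ has distribution $W_{A_t}(\cdot|X)$ given $X$, $A_t$ and the past. The idle action returns a fixed symbol. The sensors are *noiseless* if every $W_a(\cdot|x)$ is a point mass.
- The **cost** $\gamma(a^L,x)\in[0,\infty]$ is *monotone*. That is, for each $x$ it is a non-decreasing function of the numbers of uses of the sensors, and it is zero if no sensor is used. The constraint is $E[\gamma(A^L,X)]\le\Gamma<\infty$.
- An **action codetree** $v$ selects $A_t=v_t(Y^{t-1})$. A **codeword** is a codetree that ignores $Y^{t-1}$.

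The **repeat request model** extends the example in [1, Sec. III-D]. Sensor $a$ has a price $c(a)\in[0,\infty)$ and a set $\mathcal X_a\subseteq\mathcal X$ of blocks for which it is *admissible*, possibly $\mathcal X_a=\mathcal X$. The cost is $\sum_tc(a_t)$, with $c(0)=0$, if every sensor used is admissible for $x$. It is infinite otherwise. In this model $\Gamma>0$, and $L$ may be any finite number, for codewords as well as for codetrees.

*Remark 1:* Time-varying sensors are covered by regarding each pair (time, action) as a sensor, and giving infinite cost to two measurements with the same time index. Letting a codetree visit these sensors in any order can only help it.

## II. Main Results

We first express the lossless rates in terms of savings, and then compare the savings of codetrees and codewords.

### A. Equivalent Formulation

Define

$$S_T=\sup I(X;Y^L|V),\tag{1}$$

where the supremum is over the distributions $P(v|x)$ of an action codetree $V$ that meet the cost constraint. Define $S_W$ in the same way with $V$ restricted to codewords. In the repeat request model, both suprema also run over $L$. We often use the fact that

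$$I(X;Y|V)\ge I(X;Y|V,U)\quad\text{if } U-(X,V)-Y.\tag{2}$$

By [1, Proposition 1], for bounded costs the rate-distortion-cost function $R(D,\Gamma)$ is the minimum of $I(X;J)$ under the distortion and cost constraints. Here $J$ is an action codetree $V$ together with the maps that produce the estimate $\hat X$. Since

$$I(X;J)=H(X)-I(X;Y^L|J)-H(X|J,Y^L),$$

inequality (2) gives

$$R(D,\Gamma)\ge H(X)-S_T-\max_{E[d(X,\hat X)]\le D}H(X|\hat X).\tag{3}$$

For noiseless sensors and exact reconstruction at the end of each block, the rate equals $H(X)-S_T$. To see this, given $V$, label each leaf $y^L$ of positive probability with an independent sample from $P(x|V,y^L)$, and call the labeled tree $J$. Draw $Y^L\sim P(y^L|V)$ independently of the labels, and let $X$ be its label. Then $(X,V)$ has the prescribed distribution, the reconstruction is exact, and $H(X|J)=H(Y^L|V)$. With non-adaptive actions, the same argument gives $H(X)-S_W$.

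For noisy sensors, $H(X)-S_T$ and $H(X)-S_W$ are the near-lossless rate $\min\,[I(X;V)+H(X|V,Y^L)]$ of [2, Sec. II-D], with a codetree or a codeword as the action. In that setting the reconstruction is postponed until all blocks have been measured.

### B. Bounds on the Gain of Codetrees

If $S_W=0$, then $S_T=0$ by Proposition 3 below. We therefore assume $S_W>0$ in Propositions 1 and 2, and set

$$\lambda=\log(1+M/S_W),\qquad\theta=2^{-\lambda},$$

so that $M\theta\le S_W$. If $Z$ is a random subset of a set of size $M'$, coding it with the distribution $\theta^{|z|}/(1+\theta)^{M'}$ shows that

$$H(Z)\le\lambda E|Z|+(M'/M)\,S_W\log e.\tag{4}$$

The following lemma selects the measurements that a codeword retains.

**Lemma 1.** *Let $V,B_1,\dots,B_L$ be finite random variables, and let each label $A_t$ be a function of $(V,B^{t-1})$. Assume that the non-zero labels are distinct, and that $(V,B^{t-1})$ determines $B_t$ whenever $A_t=0$. Then a random set $Z\subseteq\{A_1,\dots,A_L\}\setminus\{0\}$ can be generated from $(V,B^L)$ so that, conditionally on each value of $(V,Z,B^{t-1})$:*

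1. *if $A_t\notin Z$, then $B_t$ is deterministic;*
2. *if $A_t\in Z$, then no value of $B_t$ has probability above $1/2$.*

*In particular, $E|Z|\le H(B^L|V,Z)$.*

*Proof:* We proceed backward in time, starting from $Z_{L+1}=\emptyset$. Suppose that $Z_{t+1}$ has been generated. Let $b^*$ be a most likely value of $B_t$ given $(V,B^{t-1},Z_{t+1})$, and let $\rho$ be its conditional probability. If $B_t\ne b^*$, keep step $t$. If $B_t=b^*$, keep it with probability $\min\{1,(1-\rho)/\rho\}$, using fresh randomness. Set $Z_t=Z_{t+1}\cup\{A_t\}$ if the step is kept, and $Z_t=Z_{t+1}$ otherwise. Finally, let $Z=Z_1$.

A step with label $0$ has $\rho=1$ and is never kept. A step that is not kept has $B_t=b^*$. Given that a step is kept, the distribution of $B_t$ is unchanged if $\rho\le1/2$, and it gives probability $1/2$ to $b^*$ if $\rho>1/2$. Since labels are distinct, $(V,B^{t-1},Z_t)$ is equivalent to $(V,B^{t-1},Z_{t+1})$ together with the decision at step $t$. Both properties therefore hold conditionally on $(V,B^{t-1},Z_t)$.

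Now $Z_t=Z\setminus\{A_1,\dots,A_{t-1}\}$, while $Z$ is generated from $(V,B^{t-1},Z_t)$ and fresh randomness. Hence $B_t$ has the same distribution given $(V,B^{t-1},Z)$ as given $(V,B^{t-1},Z_t)$. The last claim follows from the chain rule, since each kept step contributes at least one bit. ∎

**Proposition 1.** *For noiseless sensors and any monotone cost,*

$$S_T\le S_W\,(\lambda+\log 2e).\tag{5}$$

*Proof:* Fix a feasible $V$. Apply Lemma 1 to $B_t=Y_t$, with the action as the label, except that a repeated use of a sensor has label $0$. Let $\sigma=H(Y^L|V,Z)$.

The codeword that measures each sensor of $Z$ once is feasible by monotonicity. Denote its outputs by $Y_Z$. By property 1, $Y^L$ can be computed recursively from $(V,Z,Y_Z)$. Thus

$$E|Z|\le\sigma\le H(Y_Z|Z)\le S_W.$$

Finally, $I(X;Y^L|V)=H(Y^L|V)\le\sigma+H(Z)$, and (4) gives (5). ∎

The main result extends this bound to noisy sensors.

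**Proposition 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that in the repeat request model*

$$S_T\le S_W\left[(1+\epsilon)\lambda+C_\epsilon|\mathcal Y|\log^2(\lambda+2)\right].\tag{6}$$

*Proof:* See Appendix A. ∎

*Remark 2:* For fixed $|\mathcal Y|$, (6) gives $S_T/S_W\le(1+o(1))\lambda$ as $\lambda\to\infty$. This is uniform over the source, the channels, the prices and the budget. Example 1 below has $S_T/S_W=\lambda$. Hence the factor in (5) is optimal up to the additive constant $\log2e<2.45$, and the factor in (6) is optimal to first order.

For general monotone costs, which may prohibit repetitions, the bound takes a different form.

**Proposition 3.** *For arbitrary sensors and any monotone cost,*

$$S_T\le4\max\left\{S_W,\ \sqrt{S_WL\log(M+1)}\right\}.\tag{7}$$

*Moreover, there are systems with $|\mathcal Y|=3$ and arbitrarily large $M$ for which*

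$$S_W\le2,\qquad S_T\ge\tfrac19\sqrt{S_WL\log(M+1)},\qquad S_T\ge\tfrac12M^{1/10}.$$

*Proof:* See Appendix B for (7), and Example 2 for the second part. ∎

*Remark 3:* Substituting (5), (6) or (7) into (3) gives, at every distortion, a lower bound on the rate-distortion-cost function of [1] that involves no codetrees.

## III. Special Cases and Examples

This section shows that the bounds are tight and examines the assumptions. In Examples 1 and 2 the cost is $0$ or $\infty$. Replacing $\infty$ by $1$ and setting $\Gamma=0$ gives equivalent systems with the bounded, source-dependent costs of [1].

### A. Binary Search

The first example is a variant of the threshold class of [7].

*Example 1:* Let $X$ consist of $k$ independent uniform strings $X_1,\dots,X_k\in\{0,1\}^m$, and let $L=km$. For each $j\in[k]$ and each binary string $u$ of length less than $m$, sensor $(j,u)$ indicates whether $u1$ is a prefix of $X_j$. It is free if $u$ is a prefix of $X_j$, and inadmissible otherwise. Thus $M=k(2^m-1)$, and both Propositions 1 and 2 apply.

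A codetree reads all of $X$, so $S_T=km$. In a feasible codeword, the strings $u$ used for a given $j$ are all prefixes of $X_j$, and the longest one determines the outputs of the others. Hence $S_W\le k$, with equality when only the empty strings are used. It follows that

$$S_T=S_W\log(1+M/S_W).$$

Suppose instead that every sensor is always admissible and has price one, with $\Gamma=km$. Again $S_T=km$. The events indicated by the sensors of one string are nested or disjoint, so $n$ of them produce at most $n+1$ output patterns. Jensen's inequality gives $k\le S_W\le k\log(m+1)$. Hence $\lambda\le m$ and $S_T/S_W\ge m/\log(m+1)$.

### B. Erasure Sensors without Repeat Requests

*Example 2:* Fix integers $k\ge2$ and $1\le g\le k/\log k$. Let $X$ be uniform on $\{0,1\}^k$, and set

$$L=kg,\qquad Q=kL\lceil4^{k/g}\rceil.$$

Sensor $(t,j,q)\in[L]\times[k]\times[Q]$ outputs $X_j$ with probability $1/g$, and an erasure otherwise. Given functions $\psi_{t,j}:\{0,1\}^{j-1}\to[Q]$, the cost is zero if no sensor is used twice and every sensor used has $q=\psi_{t,j}(x^{j-1})$. It is infinite otherwise.

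We choose the functions so that, whenever $x$ and $x'$ first differ at position $i$, fewer than $g$ pairs $(t,j)$ with $j>i$ satisfy $\psi_{t,j}(x^{j-1})=\psi_{t,j}(x'^{\,j-1})$. Such a choice exists, since independent uniformly random functions fail with probability at most $\binom{2^k}{2}(kL/Q)^g<1$.

Consider the codetree that, having learned $X^{j-1}$ before time $t$, uses sensor $(t,j,\psi_{t,j}(X^{j-1}))$. It learns $\min\{k,B\}$ bits, where $B$ is binomial with mean $k$ and is independent of $X$. Therefore

$$S_T\ge k-\tfrac12E|B-k|\ge k-\tfrac12\sqrt k\ge k/2.$$

Now fix a codeword, and consider the source blocks for which it is free. If there is only one, the codeword gains no information. Otherwise, let $i$ be the first position on which these blocks disagree. The sensors with $j<i$ give no information, and those with $j=i$ give at most one bit in total. Fewer than $g$ sensors have $j>i$, and each gives at most $1/g$ bits. Information is subadditive over conditionally independent measurements, so $S_W\le2$.

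Since $M=(kL)^2\lceil4^{k/g}\rceil$ and $kL\le k^3$,

$$L\log(M+1)\le kg\,(6\log k+2k/g+2)\le10k^2.$$

Thus $\sqrt{S_WL\log(M+1)}\le\sqrt{20}\,k\le9S_T$. For $g=\lfloor k/\log k\rfloor$ we also have $k/g\le2\log k$, and hence $M\le k^{10}$. This proves the second part of Proposition 3.

### C. Role of the Other Assumptions

The following examples are noiseless and have no costs.

*Example 3 (the codeword must depend on the source):* Let $L=2^m$, let $X$ be uniform on $\{0,1\}^L$, and put $X_i=0$ for $i\le0$. Sensor $(t,u)\in[L]\times\{0,1\}^m$ indicates whether $X_t=1$ and the preceding $m$ bits equal $u$. Then $M=L^2$ and $S_T=L$, so (5) gives $S_W=\Omega(L/\log L)$. In contrast, a codeword chosen independently of $X$ saves at most $m+Lh(2^{-m-1})=O(\log L)$ bits.

*Example 4 (the outputs must not depend on past actions):* Let $X$ be uniform on $\{0,1\}^L$, and let the actions be binary. Consider a vending machine that returns $X_t$ if $A_s=X_{s-1}$ for all $2\le s\le t$, and a blank otherwise. A codetree saves $L$ bits. A codeword has at most $L+1$ output patterns, so it saves at most $\log(L+1)$ bits.

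*Example 5 (general distortion metrics):* Let $X$ consist of an $m$-bit address and a table of $2^m$ bits, all uniform. Each sensor reads one bit, $L=m+1$, and the decoder must reproduce the addressed bit. A codetree lowers the rate from one bit to zero. A decoder $J$ with non-adaptive actions is correct on a set of probability at most $(1+L2^{-m})/2$. Hence $I(X;J)\ge1-\log(1+L2^{-m})$, and the ratio of the savings is $\Omega(M/\log M)$.

## IV. Concluding Remarks

In lossless coding with conditionally independent sensors, in-block adaptation multiplies the saving by at most a logarithmic factor in two cases: noiseless sensors, and repeatable sensors with fixed prices and a fixed output alphabet. Noisy measurements that cannot be repeated allow a polynomial gain.

Two questions remain open. With unit prices and all sensors admissible, our upper and lower bounds differ by a factor of order $\log\lambda$. We also do not know whether the dependence on $|\mathcal Y|$ in (6) is necessary.

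## Appendix A: Proof of Proposition 2

We first turn the value $S_W$ into a bound that holds for all source distributions. With Lemma 1, this limits the weight of every tree of well-separated source blocks. We then use that limit to encode the measurements of an arbitrary codetree.

### 1) A supporting hyperplane

Let $\Sigma(\pi,g)$ be the value of $S_W$ for source distribution $\pi$ and budget $g\ge0$. It is bounded and non-negative. It is also concave, as seen by mixing two joint distributions and applying (2) to the mixing variable.

The point $(P,\Gamma)$ is in the relative interior of the domain. Hence there are $\varphi:\mathcal X\to\mathbb R$ and $\mu\in\mathbb R$ such that $\Sigma(\pi,g)\le E_\pi\varphi+\mu g$ everywhere, and

$$E_P\varphi+\mu\Gamma=S_W.\tag{8}$$

Letting $g\to\infty$ gives $\mu\ge0$. Taking point masses and $g=0$ gives $\varphi\ge0$.

Fix numbers $p_a>\mu c(a)$ for $a\in[M]$, and set $p_0=0$. For every joint distribution of a block $X\sim\pi$ and a codeword $A^n$ that is almost surely admissible for it,

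$$I(X;Y^n|A^n)\le E_\pi\varphi+E\sum_tp_{A_t}.\tag{9}$$

Choose $\delta\in(0,1/4)$ with $(1+\delta)/(1-2\delta)\le1+\epsilon$. Then choose $K>1$ so that every integer random variable with second moment at most $4/K$ has entropy at most $\delta$. This is possible because coding with probabilities proportional to $K^{-|j|}$ bounds the entropy by $\log\frac{K+1}{K-1}+\frac4K\log K$. Set

$$\alpha=1+\delta,\qquad\kappa=\frac{\lambda+1}{1-2\delta},\qquad b=|\mathcal Y|S_W\log e,\qquad r_a=\sqrt{\frac{(K+1)p_a}{\delta}}.$$

### 2) Separating trees

A *feature* is a pair $f=(a,y)\in[M]\times\mathcal Y$, with value $f(x)=\sqrt{W_a(y|x)}$. A *separating tree* is a rooted tree whose leaves are distinct elements of $\mathcal X$. Each internal node carries a feature $f=(a,y)$, subject to the following conditions:

- no feature occurs twice on a path from the root;
- all leaves below the node belong to $\mathcal X_a$;
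- its children are numbered so that $f(x')-f(x)\ge r_a$ whenever $x$ is below child $j$ and $x'$ is below child $j+1$.

A single leaf is a separating tree, and a node may have only one child. The *weight* of a tree is the sum of $2^{-\kappa\varphi(x)}$ over its leaves.

**Lemma 2.** *Every separating tree has weight at most $2^b$.*

*Proof:* Draw a leaf $X$ from the distribution $\pi$ proportional to $2^{-\kappa\varphi(x)}$. The logarithm of the weight is then $H(X)-\kappa E_\pi\varphi$.

Let $B_t$ be the number of the child taken at the $t$th node on the path to $X$, and label that step with the node's feature. Pad short paths with constant steps of label $0$. Lemma 1 gives a set $Z$ of features with $E|Z|\le\sigma$, where $\sigma=H(X|Z)$.

Form a codeword that takes, for each $f=(a,y)\in Z$, a separate batch of $n_a=\lceil K/r_a^2\rceil$ measurements of sensor $a$. It is admissible for $X$. A kept node has at least two children, so $r_a\le1$ and

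$$n_ap_a\le(K+1)p_a/r_a^2=\delta.$$

Write $\tilde Y$ for all the outputs of this codeword.

Let $\hat f$ be the square root of the relative frequency of $y$ in the batch of $f$. Since $(\sqrt{\hat q}-\sqrt q)^2\le(\hat q-q)^2/q$ for $q>0$,

$$E[(\hat f-f(X))^2\mid X,Z]\le1/n_a.$$

This also holds when $f(X)=0$, since the error is then zero.

Condition on $(Z,B^{t-1})$, which identifies the $t$th node. If its feature $f$ is not in $Z$, then $B_t$ is determined. Otherwise, among the leaves below this node choose one whose value of $f$ is nearest to $\hat f$, and let $\hat B_t$ be the child above it. By separation,

$$r_a|\hat B_t-B_t|\le2|\hat f-f(X)|.$$

So $\hat B_t-B_t$ has conditional second moment at most $4/K$, and conditional entropy at most $\delta$. The chain rule gives $H(X|Z,\tilde Y)\le\delta E|Z|$.

Now (2) and (9) yield

$$\sigma-\delta E|Z|\le I(X;\tilde Y|Z)\le E_\pi\varphi+\delta E|Z|,$$

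and hence $(1-2\delta)\sigma\le E_\pi\varphi$. Applying (4) with $M'=M|\mathcal Y|$,

$$H(X)\le\sigma+H(Z)\le(\lambda+1)\sigma+b\le\kappa E_\pi\varphi+b.\qquad∎$$

### 3) Quantizing one feature

For $F\subseteq\mathcal X$ and a set $U$ of features, let $N(F,U)$ be the largest weight of a separating tree with leaves in $F$ and features in $U$. Set $N(\emptyset,U)=0$.

**Lemma 3.** *There is a number $w\le C'_\delta\log(\lambda+2)$, depending only on $\delta$ and $\lambda$, with the following property. Let $f=(a,y)\in U$ and $\emptyset\ne F\subseteq\mathcal X_a$. Then $F$ can be partitioned into cells $G$, on each of which $f$ varies by at most $wr_a$, so that*

$$\sum_GN(G,U\setminus\{f\})^\alpha\le(1+\theta)\,N(F,U)^\alpha.\tag{10}$$

*Proof:* For an interval $I$ of integers, let

$$F_I=\{x\in F:\lfloor f(x)/r_a\rfloor\in I\},\qquad\nu(I)=\frac{N(F_I,U\setminus\{f\})}{N(F,U)}.$$

Call a family of intervals *spaced* if at least one integer lies strictly between any two of them. For a spaced family, optimal trees for the non-empty sets $F_I$ can be joined under a root with feature $f$. Hence $\sum_I\nu(I)\le1$.

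Let $\Phi(j)$ be the largest such sum over spaced families in $(-\infty,j]$. The increments $\omega(j)=\Phi(j)-\Phi(j-1)$ define a measure on the integers of total mass at most one. For $u<v$, appending $(u,v]$ to a spaced family in $(-\infty,u-1]$ shows that

$$\nu((u,v])\le\Phi(v)-\Phi(u-1)=\omega([u,v]).$$

We will take the cells to be the non-empty sets $F_{(u_i,u_{i+1}]}$. It therefore suffices to find integer cut points $\dots<u_i<u_{i+1}<\dots$, with gaps at most $w$, such that

$$\sum_i\omega([u_i,u_{i+1}])^\alpha\le1+\theta.\tag{11}$$

Let $\eta=2^{-1-1/\delta}$, and choose an integer $\ell$ with $(1-\eta)^\delta(1+1/\ell)\le1$. Split the integers into runs of length $\ell$, and cut at a lightest point of each run. The gaps are less than $2\ell$, and the masses of the closed intervals add up to at most $1+1/\ell$. If each of these masses is at most $1-\eta$, then (11) follows.

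Otherwise, some interval $[u,v]$ with $v-u<2\ell$ has mass above $1-\eta$. Let $t_j$ be the mass outside $[u-j,v+j]$, so that $t_0<\eta$. For a given $j\ge0$, use instead as cut points all the integers outside $[u-j,v+j]$. The central closed interval has mass at most $1-t_{j+1}$. The others have mass at most $t_j$ each, and at most $2t_j$ in total. So the sum in (11) is at most

$$1-t_{j+1}+2t_j^\alpha.$$

Let $j_0$ be the least integer with $\alpha^{j_0}\ge\lambda+1$. If $t_{j+1}\ge2t_j^\alpha$ for some $0\le j<j_0$, use that $j$. If not, the numbers $\tau_j=2^{1/\delta}t_j$ satisfy $\tau_0\le1/2$ and $\tau_{j+1}\le\tau_j^\alpha$ for $j<j_0$. Then $t_{j_0}\le2^{-\lambda-1}$, so $2t_{j_0}^\alpha\le\theta$, and we use $j=j_0$. In all cases $w=2\ell+2j_0+2$ suffices. ∎

### 4) Encoding the measurements of a codetree

Fix a feasible $V$ of any finite depth $L$, with $X\sim P$. We add to its measurements the announcements of a genie that knows $X$. The genie maintains a pair $(F,U)$, starting from $\mathcal X$ and the set of all features. Just before the codetree first uses a sensor $a$, the genie does the following:

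1. It replaces $F$ by $F\cap\mathcal X_a$.
2. For each feature $f=(a,y)$ in turn, it partitions $F$ by Lemma 3 and announces the cell $G$ containing $X$. It then replaces $(F,U)$ by $(G,U\setminus\{f\})$.

Since the expected cost is finite, $X\in F$ at all times almost surely. Let $T$ be the transcript of announcements and measurements. The current pair $(F,U)$ is a function of $V$ and the transcript so far. For every sub-probability distribution $Q(\cdot|V)$ on transcripts,

$$I(X;Y^L|V)\le I(X;T|V)\le E\log\frac{P(T|X,V)}{Q(T|V)}.\tag{12}$$

We specify $Q$ sequentially.

*Announcements.* Give cell $G$ the probability

$$\frac1{1+\theta}\left(\frac{N(G,U\setminus\{f\})}{N(F,U)}\right)^\alpha.$$

These probabilities sum to at most one by (10). The announcements are deterministic given $X$, $V$ and the past, so they contribute their total code length to (12).

This length telescopes, because step 1 can only decrease $N$. Initially $N\le2^b$ by Lemma 2. At all times $N\ge2^{-\kappa\varphi(X)}$, since the single leaf $X$ is a separating tree. There are at most $M|\mathcal Y|$ announcements, and $M|\mathcal Y|\log(1+\theta)\le b$. The total length is therefore at most

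$$\alpha\kappa\varphi(X)+(\alpha+1)b.\tag{13}$$

*Measurements.* When sensor $a$ is measured, each of its features varies by at most $s=wr_a$ on $F$. Let $x_0$ be the first element of $F$ in a fixed order, and put

$$\tilde q(y)=W_a(y|x_0)+s^2,\qquad Q(y)=\frac{\tilde q(y)}{1+|\mathcal Y|s^2}.$$

For $x\in F$ and $q=W_a(\cdot|x)$, we have $|q(y)-\tilde q(y)|\le2s\big(\sqrt{W_a(y|x_0)}+s\big)$. Hence $(q(y)-\tilde q(y))^2\le8s^2\tilde q(y)$. Using $\ln z\le z-1$,

$$\sum_yq\ln\frac qQ\le\sum_y\frac{q(q-\tilde q)}{\tilde q}+|\mathcal Y|s^2=\sum_y\frac{(q-\tilde q)^2}{\tilde q}\le8|\mathcal Y|s^2.$$

So this measurement contributes at most $\beta p_a$ bits in conditional expectation, where

$$\beta=8|\mathcal Y|w^2(K+1)\delta^{-1}\log e.$$

Idle steps contribute nothing.

Combining this with (12) and (13),

$$I(X;Y^L|V)\le\alpha\kappa E_P\varphi+3b+\beta E\sum_{t=1}^Lp_{A_t}.$$

The constants do not depend on the numbers $p_a$. Letting $p_a\downarrow\mu c(a)$ bounds the last term by $\beta\mu\Gamma$. Both terms on the left of (8) are non-negative, so

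$$I(X;Y^L|V)\le S_W\left(\alpha\kappa+\beta+3|\mathcal Y|\log e\right).$$

Since $\alpha\kappa\le(1+\epsilon)(\lambda+1)$ and $w\le C'_\delta\log(\lambda+2)$, this proves (6). ∎

## Appendix B: Proof of the Upper Bound in Proposition 3

We use an independent copy of each measurement, a device familiar from stochastic probing [13]. Fix a feasible $V$ and let $S=I(X;Y^L|V)$. Let $Y'_t$ be a second, conditionally independent output of sensor $A_t$, which the codetree does not see. Write $F_t=(V,Y^t,Y'^{\,t})$. Given $X$ and $F_{t-1}$, the outputs $Y_t$ and $Y'_t$ are i.i.d., so

$$S\le\sum_tI(X;Y_t,Y'_t|F_{t-1})\le2\sum_tI(X;Y'_t|F_{t-1}).\tag{14}$$

Let $\mathcal T\subseteq[L]$ contain each time with probability $p$, independently of all else. Consider the codeword that takes action $A_t$ for $t\in\mathcal T$ and is idle otherwise. It is feasible by monotonicity, and $Y'_{\mathcal T}$ has the conditional distribution of its outputs. With $Z=(\mathcal T,A_{\mathcal T})$,

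$$\begin{aligned}
S_W&\ge I(X;Y'_{\mathcal T}|Z)\\
&\overset{(a)}{\ge}p\sum_tI(X;Y'_t|Z,F_{t-1},t\in\mathcal T)\\
&\overset{(b)}{=}p\sum_tI(X;Y'_t|Z,F_{t-1})\\
&\overset{(c)}{=}p\sum_t\left[I(X;Y'_t|F_{t-1})-I(Z;Y'_t|F_{t-1})\right]\\
&\overset{(d)}{\ge}p\left[S/2-pL\log(M+1)\right].
\end{aligned}$$

The first line and (a) follow from (2) and the chain rule. Step (b) holds because $F_{t-1}$ determines $A^t$, and $\mathcal T\cap[t]$ is independent of $(X,F_L,\mathcal T\setminus[t])$. Step (c) uses the Markov chain $Z-(X,F_{t-1})-Y'_t$. Step (d) uses (14) and

$$\sum_tI(Z;Y'_t|F_{t-1})\le I(Z;F_L|V)\le H(A_{\mathcal T}|\mathcal T)\le pL\log(M+1).$$

Choosing $p=\min\{1,S/(4L\log(M+1))\}$ gives $S_W\ge pS/4$. Taking the supremum over $V$ yields (7). ∎
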